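\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\risk}{\mathrm{Risk}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title{The Worst Case of Lookahead in One-Dimensional Feasibility Determination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One-step lookahead is the usual substitute for the Bayes-optimal policy when an expensive
function is sampled to find its superlevel set. Cashore, Kumarga and Frazier computed the
optimal policy for one-dimensional Markov priors, and observed that one-step lookahead attained
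98\% of its value under two priors. We study how far this observation extends. Samples are
noiseless and cost $c$, and risk is expected misclassified length plus expected sampling cost.
Over all Markov priors, the worst-case ratio of lookahead risk to optimal risk is $\Theta(1/c)$
for one step, and $\Theta(1/\sqrt c)$ for any fixed larger depth when each plan is executed in
full. Under every L\'evy prior, the expected misclassified length left by one-step lookahead is
only $O(\log^2(1/c))$ times the optimal risk. This order is attained by a compound Poisson prior
with drift, chosen together with its endpoint observations as a function of $c$. The worst-case
ratio of total risks over L\'evy priors lies between the orders $\log^2(1/c)$ and $\log^3(1/c)$.
\end{abstract}

\section{Introduction}

We study how much is lost by planning only a few samples ahead when estimating the superlevel
set of a one-dimensional Markov process. We construct priors under which lookahead stops too
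early, and prove upper bounds showing that these examples are the worst possible, or within one
logarithm of it.

One-step lookahead underlies the knowledge-gradient method \cite{FPD}, stepwise uncertainty
reduction \cite{BBG}, and several methods for level set estimation \cite{Zanette,Letham}.
It can seldom be compared with the Bayes-optimal policy, which is usually intractable.
Cashore, Kumarga and Frazier \cite{CKF} found a setting where the comparison is possible. Under a
one-dimensional Markov prior with a cost per sample, they showed that the optimal value is a sum
over the gaps between observations. In their experiments, with a Brownian motion and a compound
Poisson process, one-step lookahead attained 98\% of the optimal value. They proposed this class
of problems as a benchmark from which to judge whether better heuristics are needed.

Two experiments cannot show whether this behavior belongs to the whole class. We show that it
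does not, and that a guarantee follows instead from another property of both experiments:
stationary independent increments. We use the indicator rewards of those experiments, noiseless
samples of cost $c$, and observed endpoints. Our results are the following.
\begin{itemize}
\item For each small $c$ there is a compound Poisson prior with drift, and a pair of endpoint
observations, for which one-step lookahead misclassifies $\Omega(\log^2(1/c))$ times the optimal
risk. Even for Brownian motion, with endpoints depending on $c$, the ratio is unbounded.
\item No L\'evy prior does worse. One-step lookahead misclassifies $O(\log^2(1/c))$ times the
optimal risk and spends $O(\log^3(1/c))$ times the optimal risk on samples. The constants are
absolute, and no moment, symmetry or scaling assumption is made.
\item Under a general Markov prior, one-step lookahead can have value $1/2$ when the optimal value
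is at least $1-2c$. The worst-case ratio of risks is $\Theta(1/c)$.
\item Two-step lookahead, with each plan executed in full, reduces this ratio to
$\Theta(1/\sqrt c)$. No fixed depth improves the order further.
\end{itemize}
We do not know whether the third logarithm in the bound on sampling cost is needed.

Earlier theory for lookahead addresses different questions. Consistency under Gaussian process
priors is proved in \cite{BBG}, and a regret bound for a regularized one-step optimization method
in \cite{Takeno}. Guarantees for other level set algorithms, with noisy samples, appear in
\cite{Shekhar,Mason}. Comparisons with the optimal policy are available under adaptive
submodularity \cite{GK,WP}, which fails here, and for Bayesian linear regression \cite{Mussmann}.
It is well known that several samples can be valuable when one is not \cite{FP}, and that a fixed
depth can be arbitrarily poor in other search problems \cite{Garnett,HD}. Our examples for general
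Markov priors are in that spirit. We know of no earlier bound on the ratio to the optimal risk in
the problem of \cite{CKF}.

Our upper bound for L\'evy priors rests on an estimate for sign changes. Crossing probabilities of
random walks were bounded in \cite{EH,SW}. The swapping argument we use comes from Peres's proof
that weighted majorities are noise stable \cite{Peres}; versions for rare events are in
\cite{Kane,KK}. The additional difficulty here is that we need an estimate for bridges, relative
to the probability of a rare sign, and valid at all small lags simultaneously.

Section \ref{sec:problem} sets out the problem. Section \ref{sec:levy} contains our main results,
for L\'evy priors. Section \ref{sec:markov} treats general Markov priors and deeper lookahead, and
Section \ref{sec:conclusion} concludes.

\section{Problem Description}
\label{sec:problem}

We use the cost-per-sample model of \cite{CKF}, with interval $[0,1]$ and threshold $0$. Let $Y$ be
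a measurable real-valued Markov process. A history $H$ is a finite set of observations $(x,Y(x))$
that includes $x=0$ and $x=1$. A \emph{gap} $G$ is an interval between consecutive observed points,
together with its two observed values. Its length is $|G|$.

As is implicit in \cite{CKF}, a prior comes with a consistent measurable family of bridges: given
any history, the pieces of $Y$ on different gaps are independent, and each has the law of its
bridge. A \emph{L\'evy prior} is a L\'evy process, with any starting value, whose bridges are taken
to be continuous in probability and to have exchangeable increments. This is only a choice of
version. The conditional law of a L\'evy process given its endpoints has both properties almost
surely, since permuting increments over intervals of equal length preserves the endpoints.

When sampling stops, each point is labeled $+$ or $-$ and earns $f_+(y)=\one\{y\ge0\}$ or
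$f_-(y)=\one\{y\le 0\}$, where $y=Y(x)$. The best labeling has expected reward $1-\ell(H)$, where
\[
\ell(H)=\int_0^1\min\{\bbP(Y(x)<0\mid H),\ \bbP(Y(x)>0\mid H)\}\,dx\le\tfrac12
\]
is the expected misclassified length. Fix $c\in(0,1/4]$ and write $L=\log(1/c)$. If a policy $\pi$
starts from $H_0$ and stops at $H_\tau$ after $\tau$ samples, its risk and the optimal risk are
\[
\risk(\pi)=\bbE^\pi[\ell(H_\tau)+c\tau\mid H_0],\qquad J_c(H_0)=\inf_\pi\risk(\pi).
\]
The performance and the value function of \cite{CKF} are $1-\risk(\pi)$ and $1-J_c$.

The \emph{gain} of a sampling procedure that leads from $H$ to $H'$ is
$\ell(H)-\bbE[\ell(H')\mid H]$. Let $Z(x)\in[-1,1]$ be the change in reward at $x$ from reversing
the label chosen at $H$. Then
\begin{equation}
\label{eq:gain}
\text{gain}=\bbE\left[\int_0^1\bigl(\bbE[Z(x)\mid H']\bigr)_+\,dx\ \Big|\ H\right].
\end{equation}
In particular, the gain is at most the expected length of the set where the old label ceases to be
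optimal. Let $g(H)$ be the supremum of the gain of a single sample. We define $\ell(G)$, $J_c(G)$
and $g(G)$ in the same way for the problem restricted to a gap.

A \emph{$d$-step plan} is a policy that takes at least one and at most $d$ samples. Its net gain is
its gain less its expected cost. Let $\Gamma_d(H)$ be the larger of $0$ and the supremum of these
net gains. A \emph{$d$-step lookahead policy} proceeds in rounds. In each round it either stops,
which is allowed only if $\Gamma_d(H)=0$, or executes in full a $d$-step plan with net gain at least
$\Gamma_d(H)/2$. The factor $1/2$ avoids assuming that maximizers exist. Exact maximization is
included, so the case $d=1$ covers the heuristic tested in \cite{CKF}.

We will use the following facts, the first of which is the decomposition theorem of \cite{CKF}.

\begin{lem}
\label{lem:basic}
For every Markov prior:
\begin{enumerate}
\item[(a)] $J_c(H)=\sum_G J_c(G)$, $\ell(H)=\sum_G\ell(G)$ and $g(H)=\max_G g(G)$, where $G$ ranges
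over the gaps of $H$.
\item[(b)] $\min\{c,\ell\}\le J_c\le\ell$, and $J_{Mc}\le MJ_c$ for $M\ge1$, both for histories and
for gaps.
\item[(c)] Adding an observation does not increase $\ell$ or $J_c$ in conditional expectation.
\item[(d)] A $d$-step lookahead policy stops almost surely. If a round begins at $H$, the risk of
the policy from then on is at most $\ell(H)$.
\end{enumerate}
Parts (a)--(c) hold for every positive cost.
\end{lem}

\section{Main Results for L\'evy Priors}
\label{sec:levy}

One-step lookahead stops when $g\le c$. Its error therefore depends on how large $\ell$ can be when
no single sample gains more than $c$. Our first result is a lower bound.

\begin{thm}
\label{thm:lower}
There is an absolute constant $\kappa>0$ with the following property. For every sufficiently small
$c$ there are a compound Poisson process with drift, having finitely many jump sizes, and a history
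$H_0$ of positive probability consisting of the two endpoints, such that
\[
g(H_0)<c,\qquad \ell(H_0)\ge\kappa L^2c,\qquad J_c(H_0)\le 3c.
\]
Thus one-step lookahead stops at once, and its risk is at least $\frac{\kappa}{3}L^2J_c(H_0)$.
\end{thm}

Our second result shows that no L\'evy prior makes the misclassified length larger in order.

\begin{thm}
\label{thm:upper}
There is an absolute constant $C$ such that, for every L\'evy prior, every history $H_0$, every
$c\in(0,1/4]$ and every one-step lookahead policy,
\[
\bbE[\ell(H_\tau)]\le CL^2J_c(H_0)
\qquad\text{and}\qquad
c\,\bbE[\tau]\le CL^3J_c(H_0).
\]
Moreover, whenever one-step lookahead stops at cost $c$, stopping is Bayes-optimal at cost $CL^2c$.
\end{thm}

The last statement says that one-step lookahead underprices further sampling by a factor of at most
$O(L^2)$. This is also sharp: in Theorem \ref{thm:lower}, Lemma \ref{lem:basic}(b) shows that
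stopping is suboptimal at every cost in $[c,\kappa L^2c/3)$. On the scale of values used in
\cite{CKF}, Theorem \ref{thm:upper} gives the following.

\begin{cor}
\label{cor:uniform}
If $H_0$ consists of the two endpoints, one-step lookahead attains a fraction $1-O(1/L)$ of the
optimal value as $c\to0$, uniformly over L\'evy priors and endpoint values.
\end{cor}

The endpoint observation in Theorem \ref{thm:lower} is very unlikely under the prior. A weaker
separation needs no such device. It occurs in the Brownian experiment of \cite{CKF} once both
endpoints are raised by the same amount.

\begin{prop}
\label{prop:brownian}
Let $Y$ be a standard Brownian motion with $H_0=\{(0,a),(1,a)\}$, and let $c=a^{-3}e^{-2a^2}$. As
$a\to\infty$, one-step lookahead has risk $\Omega(\sqrt L)\,J_c(H_0)$.
\end{prop}

Theorem \ref{thm:upper} follows from an inequality between the error in a gap and the gain of one
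sample.

\begin{prop}
\label{prop:key}
There is an absolute constant $C_0\ge1$ such that, for every gap $G$ of a L\'evy prior and every
$\epsilon\in(0,1/4]$,
\[
\ell(G)\le C_0\log^2(1/\epsilon)\,g(G)+\epsilon|G|.
\]
\end{prop}

To prove it we use Kallenberg's representation \cite{Kallenberg}. A process on $[0,1]$ with a fixed
initial value that is continuous in probability and has exchangeable increments is equal in law to
\begin{equation}
\label{eq:kallenberg}
Y(x)=Y(0)+\mu x+\sigma B(x)+\sum_{j\ge1}\rho_j\bigl(\one\{T_j\le x\}-x\bigr).
\end{equation}
Here $B$ is a standard Brownian bridge, the $T_j$ are uniform on $[0,1]$, the parameter
$\theta=(\mu,\sigma,(\rho_j))$ is random with $\sum_j\rho_j^2<\infty$, and $B,\theta,T_1,T_2,\dots$
are independent. Write $\bbP_\theta$ for the law given $\theta$, and put
\[
A_x=\{Y(x)<0\},\qquad \xi(u)=Y(u)-Y(0),\qquad \eta=\tfrac1{20},\qquad
\omega_K=5e^{-\eta^2K/32}.
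\]
We need two technical lemmas. In both, $\theta$ and an integer $K\ge1$ are fixed.

\begin{lem}
\label{lem:onelag}
Suppose $u\ge0$ and $Ku\le\min\{x,1-x\}$.
\begin{enumerate}
\item[(i)] If $\bbP_\theta(\xi(u)\ge0)\ge\frac12$, then
$\bbP_\theta(A_{x+u}\setminus A_x)\le\eta\,\bbP_\theta(A_x)+\omega_K$.
\item[(ii)] If $\bbP_\theta(\xi(u)\le0)\ge\frac12$, then
$\bbP_\theta(A_x\setminus A_{x+u})\le\eta\,\bbP_\theta(A_x)+\omega_K$.
\end{enumerate}
\end{lem}

\begin{lem}
\label{lem:alllags}
Let $0<s\le1/4$ and $\delta=s/(2K)$. At least one of the two inequalities
\begin{align}
\bbP_\theta(A_{y}\setminus A_x)&\le\eta\bigl(\bbP_\theta(A_x)+\bbP_\theta(A_y)\bigr)+2\omega_K,
\label{eq:first}\\
\bbP_\theta(A_{x}\setminus A_y)&\le\eta\bigl(\bbP_\theta(A_x)+\bbP_\theta(A_y)\bigr)+2\omega_K
\label{eq:second}
\end{align}
holds simultaneously for all $x<y$ in $[s,1-s]$ with $y-x\le\delta$. The inequality can be chosen
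as a universally measurable function of $\theta$.
\end{lem}

Lemma \ref{lem:onelag} says that, at a given lag, crossings against the median increment are rare.
The median may change sign as the lag varies. Lemma \ref{lem:alllags} says that one direction of
crossing is nevertheless rare at every small lag. The lemmas, Corollary \ref{cor:uniform} and
Proposition \ref{prop:brownian} are proved in the appendix.

We begin with the lower bound. Its posterior contains order $L^2$ rare scenarios, each with a short
dip below zero at its own location. A sample can correct labels for only a few of these dips. A
sample at the midpoint, however, almost always reveals which scenario holds.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
Let $\lambda=c/60$ and $K=\lfloor\frac1{10}\log(1/\lambda)\rfloor$, and assume $K$ is large. For
$1\le i\le K^2$ define
\[
t_i=\tfrac14e^{-i/K},\qquad n_i=\lceil K/t_i\rceil,\qquad
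w_i=\frac{\lambda n_i}{t_i(1-t_i)^{n_i}}.
\]
We have $K\le n_it_i\le K+1$, $1/t_i\le4e^K$ and $(1-t_i)^{-n_i}\le e^{4(K+1)/3}$. Hence
\[
\bar w:=\sum_iw_i\le16\lambda K^2(K+1)e^{2K+4(K+1)/3}\le\lambda e^{5K}\le\sqrt\lambda.
\]
Put $\Lambda=2\max_in_i$, $\alpha_i=2-t_i$ and $\beta_i=(\Lambda+\alpha_i)/n_i\ge2$. Let
$Y(x)=2-x+S(x)$, where $S$ is a compound Poisson process started at $0$. It has jumps $\Lambda$ at
rate $1-\bar w$, jumps $-\alpha_i$ at rate $w_i$, and jumps $\beta_i$ at rate $(n_i!)^{1/n_i}$.
The history $H_0$ records $Y(0)=2$ and $Y(1)=1+\Lambda$, that is, $S(1)=\Lambda$.

We first identify the posterior. Since $e^{-1/K}$ is transcendental and $\Lambda$ is a positive
integer, the numbers $\Lambda,\alpha_1,\dots,\alpha_{K^2}$ are linearly independent over the
rationals. Suppose $k_0$ jumps $\Lambda$, $j_i$ jumps $-\alpha_i$ and $k_i$ jumps $\beta_i$ sum to
$\Lambda$. Comparing coefficients gives $k_i=n_ij_i$ and $k_0+\sum_ij_i=1$. So only the following
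scenarios are possible.
\begin{itemize}
\item Scenario $0$, with posterior probability $1-\bar w$: one jump $\Lambda$.
\item Scenario $i\ge1$, with posterior probability $w_i$: one jump $-\alpha_i$ and $n_i$ jumps
$\beta_i$.
\end{itemize}
Given the scenario, the jump times are independent and uniform.

Let $E_i(x)$ be the event that scenario $i$ holds and that the negative jump is the only jump in
$[0,x]$. It has probability $w_ix(1-x)^{n_i}$, and on it $Y(x)=t_i-x$. Outside these events
$Y(x)>0$. The label $+$ is optimal everywhere at $H_0$, so
\[
\ell(H_0)=\sum_iw_i\int_{t_i}^1x(1-x)^{n_i}dx
\ge\lambda\sum_i\frac{n_i(1-t_i)}{n_i+1}\ge\frac{\lambda K^2}{2}.
\]
This is at least $\kappa L^2c$ for an absolute $\kappa>0$.

Next we bound the gain of a sample at $x\in(0,1)$. If $j$ negative and $k$ positive jumps of
scenario $i$ have occurred by time $x$, then $S(x)=(k/n_i)\Lambda+(k/n_i-j)\alpha_i$. This value lies
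in $\{0,\Lambda\}$ when none or all of the jumps have occurred. Otherwise it determines $(i,j,k)$.
There are three cases.
\begin{enumerate}
\item $S(x)\in\{0,\Lambda\}$. The likelihood is $1-x$ or $x$ in scenario $0$, and is the
$(n_i+1)$th power of that number in scenario $i$. So scenario $0$ keeps probability at least
$1-\bar w$, and no label changes.
\item $S(x)$ determines $(i,j,k)$ with $k\ge1$. Then $Y>0$ on $[x,1]$. For $y<x$, the posterior
probability that $Y(y)\le0$ is at most $(y/x)(1-y/x)^k\le1/4$. No label changes.
\item $E_i(x)$ occurs. Then $Y>0$ on $[0,t_i)$. For $y\ge x+1/n_i$, the posterior probability that
$Y(y)\le 0$ is at most $((1-y)/(1-x))^{n_i}\le1/e$. Labels change only in $[t_i,x+1/n_i]$.
\end{enumerate}
Write $z_i=n_i(x-t_i)$. By (\ref{eq:gain}), the gain is at most
\[
\sum_iw_ix(1-x)^{n_i}\Bigl(x+\frac1{n_i}-t_i\Bigr)_+
=\lambda\sum_{i:\,z_i>-1}\frac{x}{t_i}\Bigl(\frac{1-x}{1-t_i}\Bigr)^{n_i}(1+z_i)
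\le e\lambda\sum_{i:\,z_i>-1}\psi(z_i),
\]
where $\psi(z)=(2+z)^2e^{-z}$. Here we used $x/t_i\le2+z_i$ and
$e^{-z_i/(1-t_i)}\le e^{1-z_i}$, both valid for $z_i>-1$.

The function $\psi$ is at most $4$ on $(-1,\infty)$ and decreases on $[0,\infty)$. The numbers
$s_i=K\log(x/t_i)$ are spaced one apart, and $z_i=n_it_i(e^{s_i/K}-1)$. Thus $z_i\ge s_i$ when
$s_i\ge0$, and $z_i\le-1$ when $s_i\le-2$. At most two indices have $-2<s_i<0$. Since
$\sum_{m\ge0}\psi(m)<13$, we obtain $g(H_0)\le e(8+13)\lambda<c$.

Finally, consider the policy that samples at $1/2$ and stops if $S(1/2)\in\{0,\Lambda\}$. Otherwise
it samples the interior points of a grid of mesh $1/Q$, where $Q=\lceil\lambda^{-1/2}\rceil$. It
takes at most $1+\bar w(Q-1)\le2$ samples in expectation. The event that it stops after one sample
contributes error at most
\[
\sum_iw_i2^{-n_i}\le\frac{\lambda}{K}\sum_in_i^2(2/3)^{n_i}\le\lambda,
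\]
because every $n_i\ge4K$. The set $\{Y<0\}$ is always an interval, so labeling each grid cell by its
left endpoint errs in at most two cells. The other event therefore contributes at most
$2\bar w/Q\le2\lambda$. Hence $J_c(H_0)\le2c+3\lambda\le3c$.
\end{proof}

For the upper bound we divide a gap, apart from its ends, into $O(\log^2(1/\epsilon))$ classes.
Within a class, one sample removes about half of the error.

\begin{proof}[\textbf{Proof of Proposition \ref{prop:key}}]
Both sides scale linearly with length, so we take $G=[0,1]$ and $Y$ as in (\ref{eq:kallenberg}).
Let $p(x)=\bbP(A_x)$, and let $X=\{x:p(x)\le\bbP(Y(x)>0)\}$ be the set labeled $+$. We bound
$\int_Xp$. Let $\zeta=\epsilon/6$, and let $K$ be the least integer with $\omega_K\le\eta\zeta$.
Then $K=O(\log(1/\epsilon))$.

Let $s=2^{-j}$ with $2\le j\le\lceil\log_2(1/\zeta)\rceil$, and let $I$ be $[s,2s]$ or
$[1-2s,1-s]$. These $O(\log(1/\epsilon))$ intervals cover $[\zeta,1-\zeta]$ and have disjoint
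interiors. Fix one, and divide it into $2K$ cells $[y_{i-1},y_i]$ of length $\delta=s/(2K)$.

Let $\Theta_1$ be the event that Lemma \ref{lem:alllags} selects (\ref{eq:first}), and let
$\Theta_2$ be its complement. Put $F_m(x)=\bbP(A_x\cap\Theta_m)+\zeta$ for $m=1,2$. For $x<y$ in the
same cell, integrating over $\theta$ gives
\begin{equation}
\label{eq:mixed}
\begin{aligned}
\bbP\bigl((A_y\setminus A_x)\cap\Theta_1\bigr)&\le\eta\bigl(F_1(x)+F_1(y)\bigr),\\
\bbP\bigl((A_x\setminus A_y)\cap\Theta_2\bigr)&\le\eta\bigl(F_2(x)+F_2(y)\bigr).
\end{aligned}
\end{equation}
The left sides are at least $F_1(y)-F_1(x)$ and $F_2(x)-F_2(y)$. With
$\gamma=\log\frac{1+\eta}{1-\eta}$, it follows that
\begin{equation}
\label{eq:monotone}
v_1:=\log\frac{F_1(x)}{F_1(y)}\ge-\gamma,\qquad v_2:=\log\frac{F_2(y)}{F_2(x)}\ge-\gamma.
\end{equation}
Let $\varphi=\log(F_2/F_1)$, so that $\varphi(y)-\varphi(x)=v_1+v_2\ge-2\gamma$. Divide each cell
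into \emph{classes} according to the value of $\lfloor\varphi/\gamma\rfloor$.

We first count the classes. On the $i$th cell, $\varphi$ lies between $\varphi(y_{i-1})-2\gamma$ and
$\varphi(y_i)+2\gamma$. That cell thus has at most $6+(\varphi(y_i)-\varphi(y_{i-1}))/\gamma$
classes. The sum over $i$ telescopes, and $|\varphi|\le\log(1+1/\zeta)$. So $I$ contains at most
\[
12K+\frac2\gamma\log(1+1/\zeta)=O(\log(1/\epsilon))
\]
classes, and there are $N=O(\log^2(1/\epsilon))$ classes in all.

Now let $x<y$ lie in the same class. Then $v_1+v_2\le\gamma$, so (\ref{eq:monotone}) gives
$|v_1|,|v_2|\le2\gamma$. Since $\tanh(\gamma/2)=\eta$,
\[
|F_m(x)-F_m(y)|\le\tanh(\gamma)\bigl(F_m(x)+F_m(y)\bigr)\le2\eta\bigl(F_m(x)+F_m(y)\bigr).
\]
For any events, $\bbP(A\triangle A')=2\bbP(A'\setminus A)+\bbP(A)-\bbP(A')$. Applying this on
$\Theta_1$ and $\Theta_2$ and using (\ref{eq:mixed}), we find
\[
D(x,y):=\bbP(A_x\triangle A_y)\le4\eta\bigl(p(x)+p(y)+4\zeta\bigr).
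\]
This bound is symmetric, so the order of $x$ and $y$ no longer matters. Substituting
$p(x)\le p(y)+D(x,y)$ and $4\eta=1/5$ gives
\begin{equation}
\label{eq:close}
D(x,y)\le\tfrac12p(y)+\zeta.
\end{equation}

Fix a class $R$ and a point $x\in R$. After sampling at $x$, label $R\cap X$ with $-$ if $Y(x)<0$
and with $+$ otherwise, and keep all other labels. The new label at $y\in R\cap X$ is wrong only on
$A_x\triangle A_y$. By (\ref{eq:close}),
\[
g(G)\ge\int_{R\cap X}\bigl(p(y)-D(x,y)\bigr)dy\ge\int_{R\cap X}\bigl(\tfrac12p(y)-\zeta\bigr)dy.
\]
Sum over the classes. The uncovered set has length at most $2\zeta$, and $p\le1/2$ on $X$. Hence
$\int_Xp\le2Ng(G)+3\zeta$. The same argument applied to $-Y$ bounds the error on the complement of
$X$. Adding the two bounds proves the proposition.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}}]
Let $M=C_0L^2+1$. Proposition \ref{prop:key} with $\epsilon=c$ gives, for every gap,
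\begin{equation}
\label{eq:gapbound}
\ell(G)\le M\max\{g(G),c\}.
\end{equation}
When the policy stops, every gap has $g(G)\le c$, and so $\ell(G)\le Mc$. By Lemma
\ref{lem:basic}(a) and (b), $\ell(H_\tau)=J_{Mc}(H_\tau)$. Thus stopping is optimal at cost $Mc$,
and hence at any larger cost. By Lemma \ref{lem:basic}(c), $J_{Mc}(H_t)$ is a bounded
supermartingale. Therefore
\[
\bbE[\ell(H_\tau)]\le J_{Mc}(H_0)\le MJ_c(H_0).
\]

It remains to count samples. Suppose the policy splits a gap $G$ into $G'$ and $G''$. The gain of
this sample is at least $c$ and at least $g(G)/2$. In particular $\ell(G)\ge g(G)\ge c$, and so
$J_c(G)\ge c$. Conditionally on the past, Lemma \ref{lem:basic} and (\ref{eq:gapbound}) give
\begin{equation}
\label{eq:split}
\bbE[J_c(G')+J_c(G'')]\le J_c(G),\qquad
\bbE[\ell(G')+\ell(G'')]\le\Bigl(1-\frac1{2M}\Bigr)\ell(G).
\end{equation}

Assign the gaps of $H_0$ to generation $0$, and the two pieces of a gap of generation $k$ to
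generation $k+1$. Let $j_k$ and $l_k$ be the expected sums of $J_c(G)$ and $\ell(G)$ over all gaps
of generation $k$ that ever appear. Let $m_k$ be the expected number of these gaps that are split.
Summing (\ref{eq:split}) over the steps that split a gap of generation $k$ gives $j_{k+1}\le j_k$
and $l_{k+1}\le e^{-1/(2M)}l_k$. Hence
\[
c\,m_k\le\min\{j_k,l_k\}\le\min\{J_c(H_0),\,e^{-k/(2M)}\}.
\]
If the policy can sample at all, then $J_c(H_0)\ge c$. Using the first bound for
$k<\lceil2ML\rceil$ and the second for the remaining $k$, we conclude that
\[
c\,\bbE[\tau]=c\sum_km_k\le\lceil2ML\rceil J_c(H_0)+(2M+1)c=O(L^3)J_c(H_0).\qedhere
\]
\end{proof}

A small change to the policy removes the third logarithm. Suppose each lookahead sample is
accompanied by a sample at the midpoint of the same gap, and all resulting pieces are assigned to
the next generation. Gaps of generation $k$ then have length at most $2^{-k}$, and no gap shorter
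than $2c$ is split. The same count gives $c\,\bbE[\tau]\le2\log_2(1/c)J_c(H_0)$. The stopping rule
is unchanged, so the worst-case ratio of total risks for this variant is exactly $\Theta(L^2)$.

\section{Bounds for General Markov Priors}
\label{sec:markov}

Section \ref{sec:levy} relied on exchangeable increments. We now keep only the Markov property,
which is all that the dynamic program of \cite{CKF} requires. The worst-case ratios become
polynomial in $1/c$.

\begin{thm}
\label{thm:markov}
Let $c\in(0,1/4]$.
\begin{enumerate}
\item[(i)] Under every Markov prior, one-step lookahead has risk at most
$\min\{1/2,\ J_c(H_0)/(2c)\}$. For some Markov prior and history, its risk is $1/2$ while
$J_c(H_0)\le2c$.
\item[(ii)] Let $d\ge2$. Under every Markov prior, $d$-step lookahead has risk at most
\[
5(d+1)\min\bigl\{\sqrt{J_c(H_0)},\ J_c(H_0)/\sqrt c\bigr\}.
\]
For some Markov prior and history, its risk is at least $\frac14\sqrt{c/d}$ while
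$J_c(H_0)\le2c$.
\end{enumerate}
\end{thm}

By (i), the largest fraction of the optimal value that one-step lookahead can guarantee over the
class of \cite{CKF}, with indicator rewards, is exactly 50\%. By (ii), a second step changes this
qualitatively, since the risk then tends to zero with the optimal risk. The reason is that two
samples separate the interval between them from everything outside it. The following lemma, proved
in the appendix, makes this quantitative.

\begin{lem}
\label{lem:pair}
For every Markov prior, history $H$ and $h\in(0,1)$,
\[
\Gamma_2(H)\ge h\bigl(\ell(H)-J_c(H)\bigr)-h^2J_c(H)/c-2c.
\]
\end{lem}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:markov}}]
Write $r=J_c(H_0)$. By Lemma \ref{lem:basic}, lookahead of any depth has risk at most
$\ell(H_0)\le1/2$, and $\ell(H_0)\le\min\{c,\ell(H_0)\}/(2c)\le r/(2c)$. This is the upper bound in
(i).

In both examples $Y(0)=Y(1)=0$, the history $H_0$ consists of these observations, and $Y$ is
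constant on each of $n$ equal cells partitioning $(0,1)$.

For (i), take $n>1/(2c)$, and let $a_1,\dots,a_n,b_1,\dots,b_n$ be independent uniform signs. On
cell $j$, let $Y$ have sign $a_jb_j$, and let $|Y|$ be a positive integer that encodes
\[
(a_j,\dots,a_n;\ b_1,\dots,b_j).
\]
Moving to the next cell discards $a_j$ and draws $b_{j+1}$, so $Y$ is Markov. A sample in cell $j$
leaves the sign of every other cell uniform, and so gains $1/(2n)<c$. One-step lookahead therefore
stops with risk $1/2$. Samples in the first and last cells determine all of $Y$, so $r\le2c$.

For the example in (ii), take $n=\lceil\sqrt{d/c}\,\rceil$. With probability $1-1/n$, let $Y=1$ on
$(0,1)$. Otherwise, let its values on the cells be independent and uniform on $\{-2,2\}$. This
process is Markov. A $d$-step plan gains at most $d/(2n^2)\le c/2$. So lookahead stops, with risk
$1/(2n)\ge\frac14\sqrt{c/d}$. The policy that samples one cell, and samples the rest only if it sees
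$\pm2$, makes no errors and takes at most two samples in expectation. So $r\le2c$.

We turn to the upper bound in (ii). If $r<c$, then Lemma \ref{lem:basic}(b) gives $\ell(H_0)=r$, and
lookahead is optimal. Assume $r\ge c$, so that $\sqrt r\le r/\sqrt c$. Let $H^k$ be the history after
$k$ rounds, held fixed once the policy stops. Let $\Delta_k=\bbE[\ell(H^k)]-r$, which is
nonincreasing. We have $\Gamma_d\ge\Gamma_2$ and $\bbE[J_c(H^k)]\le r$. Lemma \ref{lem:pair} gives
\[
\Delta_k-\Delta_{k+1}\ge\tfrac12\bbE[\Gamma_d(H^k)]\ge\tfrac12\bigl(h\Delta_k-h^2r/c-2c\bigr).
\]
When $\Delta_k>4\sqrt r$, the choice $h=c\Delta_k/(2r)\le1/4$ yields
$\Delta_k-\Delta_{k+1}\ge c\Delta_k^2/(16r)$. So $1/\Delta_k$ increases by at least $c/(16r)$ per
round for as long as $\Delta_k$ stays above $4\sqrt r$. It follows that $\Delta_k\le4\sqrt r$ for
$k=\lceil4\sqrt r/c\rceil$. Applying Lemma \ref{lem:basic}(d) after these $k$ rounds, the risk is at
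most
\[
r+4\sqrt r+cdk\le r+4\sqrt r+4d\sqrt r+dc\le5(d+1)\sqrt r.\qedhere
\]
\end{proof}

In both examples lookahead stops immediately, so the lower bounds also apply to policies that
replan after every sample. The upper bound in (ii) is proved only for plans executed in full.

\section{Conclusion}
\label{sec:conclusion}

We have bounded how far the near-optimality of one-step lookahead observed in \cite{CKF} extends,
for indicator rewards and a cost per sample. The Markov property alone guarantees only half of the
optimal value, and every fixed depth of lookahead can exceed the optimal risk by a power of $1/c$.
The exact dynamic program can therefore be far better than lookahead within its own class of
priors. Under L\'evy priors one-step lookahead is within a polylogarithmic factor of optimal, and
its stopping rule loses a factor of exactly $\Theta(\log^2(1/c))$ in the worst case. For the total
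risk of the unmodified policy, the gap between $\log^2(1/c)$ and $\log^3(1/c)$ remains open.

\appendix
\section{Proofs}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:basic}}]
In (a), the identity for $J_c$ is Theorem 1 of \cite{CKF}. The other two hold because the posterior
on a gap depends only on its endpoints. For (b), a policy either stops at once, with risk $\ell$, or
pays at least $c$. Multiplying the cost by $M$ multiplies the risk of each policy by at most $M$.
For (c), both the policy and the final labeling may ignore an extra observation.

For (d), every executed plan has nonnegative net gain. So $\ell$ plus the accumulated cost is a
nonnegative supermartingale over the rounds. Monotone convergence gives $c\,\bbE[\tau]\le1/2$.
Letting the number of rounds tend to infinity then gives the bound on the risk.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:onelag}}]
Assume $u>0$, and omit $\theta$ from the notation. For $1\le i\le K$, let $\xi_i$ be the increment of
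$Y$ over $(x-iu,x-(i-1)u]$, and let $\xi_i'$ be the increment over $(x+(i-1)u,x+iu]$. By
(\ref{eq:kallenberg}), permuting these $2K$ increments preserves their joint law with $Y(x-Ku)$.

Let $A=A_x$, $A^i=\{Y(x)-\xi_i+\xi_i'<0\}$ and $\chi_i=\mathrm{sign}(\xi_i'-\xi_i)\in\{-1,0,1\}$.
Swapping $\xi_i$ with $\xi_i'$ exchanges $A$ with $A^i$ and negates $\chi_i$. Also $\chi_i=1$ on
$A\setminus A^i$ and $\chi_i=-1$ on $A^i\setminus A$. Therefore
\[
\bbE[\one_A\chi_i]=\tfrac12\bbE[(\one_A-\one_{A^i})\chi_i]
=\bbP(A\setminus A^i)=\bbP(A^i\setminus A).
\]
Given the unordered pairs $\{\xi_i,\xi_i'\}$, the nonzero $\chi_i$ are independent uniform signs.
Hoeffding's inequality gives $\bbP(\sum_i\chi_i>\eta K/4)\le e^{-\eta^2K/32}$, and so
\begin{equation}
\label{eq:influence}
\sum_i\bbP(A^i\setminus A)=\sum_i\bbP(A\setminus A^i)
\le\frac{\eta K}4\bbP(A)+Ke^{-\eta^2K/32}.
\end{equation}

Assume the hypothesis of (i), and let $N=\#\{i:\xi_i\ge0\}$. We claim that
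\begin{equation}
\label{eq:blocks}
\bbP(N<K/4)\le e^{-K/8}.
\end{equation}
We use the following facts from \cite{JP}. Multinomial vectors, and Gaussian vectors with
nonpositive covariances between distinct coordinates, are negatively associated. This property is
preserved by adding constants, by multiplying all coordinates by one real number, and by adding
independent negatively associated vectors. It implies that, for every $z$ and every index set $R$,
\[
\bbP(\xi_i<z\text{ for all }i\in R)\le\prod_{i\in R}\bbP(\xi_i<z).
\]
This inequality thus holds when the series in (\ref{eq:kallenberg}) is truncated. It passes to the
full series at continuity points $z$ of the law of $\xi_1$, and then to $z=0$ by letting
$z\uparrow0$. At $z=0$ its right side is at most $2^{-|R|}$. Expanding the product, as in \cite{PS},
\[
\bbE[e^{K-N}]=\bbE\prod_i\bigl(1+(e-1)\one\{\xi_i<0\}\bigr)\le\Bigl(\frac{1+e}2\Bigr)^K\le e^{5K/8}.
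\]
Markov's inequality gives (\ref{eq:blocks}).

Let $E=A_{x+u}\setminus A_x=\{Y(x)\ge0>Y(x)+\xi_1'\}$. Exchanging $\xi_1'$ with $\xi_i'$ shows that
\[
\bbP(E,\ \xi_i\ge0)=\bbP\bigl(Y(x)\ge0>Y(x)+\xi_i',\ \xi_i\ge0\bigr)\le\bbP(A^i\setminus A).
\]
The sum of the left side over $i$ is $\bbE[N\one_E]\ge\frac K4(\bbP(E)-e^{-K/8})$. By
(\ref{eq:influence}),
\[
\bbP(E)\le\eta\,\bbP(A)+4e^{-\eta^2K/32}+e^{-K/8}\le\eta\,\bbP(A)+\omega_K.
\]
For (ii), count the indices with $\xi_i\le0$ instead, and use the inclusion
$\{Y(x)<0\le Y(x)+\xi_i',\ \xi_i\le0\}\subseteq A\setminus A^i$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:alllags}}]
Define
\[
\calU=\{u\in[0,2\delta]:\bbP_\theta(\xi(u)\ge0)\ge\tfrac12\},\qquad
\calV=\{u\in[0,2\delta]:\bbP_\theta(\xi(u)\le0)\ge\tfrac12\}.
\]
These sets cover $[0,2\delta]$ and both contain $0$. They are closed, because the law of $\xi(u)$
is weakly continuous in $u$. We claim that one of the difference sets $\calU-\calV$ and
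$\calV-\calU$ contains $(0,\delta]$. The argument resembles the periodicity theorem of Fine and Wilf
\cite{FW}.

Suppose $t,t'\in(0,\delta]$ satisfy $t\notin\calU-\calV$ and $t'\notin\calV-\calU$. View $[0,t+t')$
as a circle, and let $R$ be rotation by $t$. Thus $R(v)=v+t$ for $v<t'$, and $R(v)=v-t'$ otherwise.
Let $\calV'=\calV\cap[0,t+t')$, which is compact in the circle because $0\in\calV$. For
$v\in\calV'$, the choice of $t$ and $t'$ gives $R(v)\notin\calU$. So $R$ maps $\calV'$ into
$\calV'\setminus\calU$. An isometry of a compact metric space into itself is onto. Hence
$0\in R(\calV')$, contradicting $0\in\calU$. This proves the claim.

Suppose $(0,\delta]\subseteq\calU-\calV$. Write $y-x=u-v$ with $u\in\calU$ and $v\in\calV$, so that
$x+u=y+v$. Then
\[
A_y\setminus A_x\subseteq(A_{x+u}\setminus A_x)\cup(A_y\setminus A_{y+v}).
\]
Since $Ku,Kv\le s$, Lemma \ref{lem:onelag}(i) at $x$ and Lemma \ref{lem:onelag}(ii) at $y$ give
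(\ref{eq:first}). In the other case, write $x+v=y+u$. Then
$A_x\setminus A_y\subseteq(A_x\setminus A_{x+v})\cup(A_{y+u}\setminus A_y)$, which gives
(\ref{eq:second}).

Finally, $\calU-\calV$ is compact, so the first case holds exactly when it contains every rational
$t\in(0,\delta]$. For each $t$, the set of such $\theta$ is the projection of a Borel set. The
choice of case is therefore universally measurable.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:uniform}}]
Let $\epsilon=L^{-4}$, with $c$ small. Consider a policy that works in stages, at each of which it
splits every gap $G$ at a point with gain at least $g(G)/2$. Let $l_k$ be its expected error after
$k$ stages. Proposition \ref{prop:key} gives
\[
l_{k+1}-\epsilon\le\Bigl(1-\frac1{2C_0\log^2(1/\epsilon)}\Bigr)(l_k-\epsilon).
\]
After $k=\lceil2C_0\log^3(1/\epsilon)\rceil$ stages, $l_k\le2\epsilon$. The cost is at most
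$c2^k=\exp(-L+O(\log^3L))\le\epsilon$. So $J_c(H_0)\le3L^{-4}$. By Theorem \ref{thm:upper}, one-step
lookahead has risk $O(1/L)$. Its performance is thus $1-O(1/L)$, and the optimal value is at most
$1$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:brownian}}]
Given $H_0$, the value $Y(x)$ is normal with mean $a$ and variance $x(1-x)\le1/4$. For
$|x-\frac12|\le1/a$, the Gaussian tail estimate gives $\bbP(Y(x)<0)=\Omega(a^{-1}e^{-2a^2})$. Hence
$\ell(H_0)=\Omega(ac)$.

After a sample at $x$, labels change only where the piecewise linear posterior mean is negative.
This set has length at most $(-Y(x))_+/a$. With $\phi$ the standard normal density, the usual bound
on the normal loss function gives $\bbE[(-Y(x))_+]\le\phi(2a)/(8a^2)$. So $g(H_0)\le c/8$, and
one-step lookahead stops.

Now sample at $1/2$, and stop if $Y(1/2)\ge3a/4$. In that case each of the two bridges reaches zero
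with conditional probability $e^{-4aY(1/2)}\le e^{-3a^2}$. The other case has probability at most
$e^{-a^2/8}$. There we sample a grid of mesh $1/n$, with $n=\lceil6a^8\rceil$, and label each $y$
by the sign at the grid point $x$ to its left. The probability that this rule is used and errs at
$y$ is at most
\[
\bbP(|Y(x)|\le a^{-3})+\bbP(|Y(y)-Y(x)|>a^{-3})
\le4a^{-3}\phi(2a-2a^{-3})+2e^{-3a^2}=O(c).
\]
The expected number of samples is at most $1+ne^{-a^2/8}=1+o(1)$. Thus $J_c(H_0)=O(c)$, and
$a=\Theta(\sqrt L)$ completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:pair}}]
All expectations are conditional on $H$. Let $\pi$ be a policy with $\bbE[\tau]<\infty$, and put
$m(x)=(\bbE[Z(x)\mid H_\tau])_+\in[0,1]$. By (\ref{eq:gain}), its gain is
$g_\pi=\bbE\int_0^1m$.

Identify $0$ with $1$, and let $I$ be the open arc from $u$ to $v=u+h$ modulo $1$. Let $E_I$ be the
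event that $\pi$ takes no sample in $I$. This event is determined by $H$ and the path outside $I$,
and on it so is $H_\tau$. Hence the same is true of $E_I\cap\{m(x)>0\}$. The Markov property gives,
for $x\in I$,
\[
\bbE[\one_{E_I}m(x)]=\bbE\bigl[\one_{E_I}\one\{m(x)>0\}Z(x)\bigr]
\le\bbE\bigl[(\bbE[Z(x)\mid Y(u),Y(v)])_+\bigr].
\]
Integrating over $I$, the plan that samples $u$ and $v$ has gain at least
\[
\bbE\Bigl[\one_{E_I}\int_Im\Bigr]\ge\bbE\int_Im-h\,\bbP(E_I^c).
\]
Now average over a uniform $u$. Each point lies in $I$ with probability $h$, so the average is at
least $hg_\pi-h^2\bbE[\tau]$. Thus $\Gamma_2(H)\ge hg_\pi-h^2\bbE[\tau]-2c$. Finally,
$g_\pi\ge\ell(H)-\risk(\pi)$ and $c\,\bbE[\tau]\le\risk(\pi)$. Letting $\risk(\pi)$ decrease to
$J_c(H)$ proves the lemma.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BBG} J. Bect, F. Bachoc, and D. Ginsbourger. A supermartingale approach to Gaussian process
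based sequential design of experiments. \emph{Bernoulli}, 25, 2019.

\bibitem{CKF} J. M. Cashore, L. Kumarga, and P. I. Frazier. Multi-step Bayesian optimization for
one-dimensional feasibility determination. arXiv:1607.03195, 2016.

\bibitem{EH} P. Erd\H{o}s and G. A. Hunt. Changes of sign of sums of random variables.
\emph{Pacific J. Math.}, 3, 1953.

\bibitem{FW} N. J. Fine and H. S. Wilf. Uniqueness theorems for periodic functions.
\emph{Proc. Amer. Math. Soc.}, 16, 1965.

\bibitem{FP} P. I. Frazier and W. B. Powell. Paradoxes in learning and the marginal value of
information. \emph{Decision Analysis}, 7, 2010.

\bibitem{FPD} P. I. Frazier, W. B. Powell, and S. Dayanik. The knowledge-gradient policy for
correlated normal beliefs. \emph{INFORMS J. Comput.}, 21, 2009.

\bibitem{Garnett} R. Garnett, Y. Krishnamurthy, X. Xiong, J. Schneider, and R. Mann. Bayesian optimal
active search and surveying. In \emph{ICML}, 2012.

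\bibitem{GK} D. Golovin and A. Krause. Adaptive submodularity: theory and applications in active
learning and stochastic optimization. \emph{J. Artificial Intelligence Res.}, 42, 2011.

\bibitem{HD} A. Hassoon and M. Dredze. Capability-gated planning: cost-to-goal discovery and the
limits of myopic experiment selection. arXiv:2608.05085, 2026.

\bibitem{JP} K. Joag-Dev and F. Proschan. Negative association of random variables, with
applications. \emph{Ann. Statist.}, 11, 1983.

\bibitem{Kallenberg} O. Kallenberg. Canonical representations and convergence criteria for processes
with interchangeable increments. \emph{Z. Wahrsch. Verw. Gebiete}, 27, 1973.

\bibitem{Kane} D. M. Kane. The average sensitivity of an intersection of half spaces. In
\emph{STOC}, 2014.

\bibitem{KK} N. Keller and O. Klein. Biased halfspaces, noise sensitivity, and local Chernoff
inequalities. \emph{Discrete Analysis}, 2019.

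\bibitem{Letham} B. Letham, P. Guan, C. Tymms, E. Bakshy, and M. Shvartsman. Look-ahead acquisition
functions for Bernoulli level set estimation. arXiv:2203.09751, 2022.

\bibitem{Mason} B. Mason, R. Camilleri, S. Mukherjee, K. Jamieson, R. Nowak, and L. Jain. Nearly
optimal algorithms for level set estimation. arXiv:2111.01768, 2021.

\bibitem{Mussmann} S. Mussmann. The approximation ratio for the risk of myopic Bayesian active
learning for linear regression. arXiv:2607.06642, 2026.

\bibitem{PS} A. Panconesi and A. Srinivasan. Randomized distributed edge coloring via an extension
of the Chernoff--Hoeffding bounds. \emph{SIAM J. Comput.}, 26, 1997.

\bibitem{Peres} Y. Peres. Noise stability of weighted majority. arXiv:math/0412377, 2004.

\bibitem{Shekhar} S. Shekhar and T. Javidi. Multiscale Gaussian process level set estimation.
arXiv:1902.09682, 2019.

\bibitem{SW} R. Siegmund-Schultze and H. von Weizs\"acker. Level crossing probabilities I:
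one-dimensional random walks and symmetrization. arXiv:math/0406392, 2004.

\bibitem{Takeno} S. Takeno. Towards regret guarantees for one-step lookahead Bayesian optimization.
arXiv:2606.00956, 2026.

\bibitem{WP} Y. Wang and W. B. Powell. Finite-time analysis for the knowledge-gradient policy.
arXiv:1606.04624, 2016.

\bibitem{Zanette} A. Zanette, J. Zhang, and M. J. Kochenderfer. Robust super-level set estimation
using Gaussian processes. arXiv:1811.09977, 2018.

\end{thebibliography}

\end{document}
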